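# Optimal Bounds on the Cost of Desirable Effort Fairness in Strategic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who must give different groups similar incentives for desirable effort pays for it in accuracy or welfare. Efthymiou, Fedorova and Podimata (2025) bounded this loss from above, using the distance to the true rule in place of accuracy. We bound the actual post-response accuracy loss from both sides, for every convex fairness measure. The loss lies between $V$ and $V+(V-\tau^2)_+^2/(4\tau^2)$, where $V$ is the value of a convex program and $\tau$ depends only on the population. In particular, every loss up to $\tau^2$ is determined exactly. Unless P = NP, no polynomial-time bound improves this curve at any point, even for two groups and the $\ell_1$ measure. For nonconvex measures, we find the exact worst-case cost of the ellipsoidal restriction used in the earlier work. For the asymmetric measure that motivated the restriction, we remove that cost entirely.

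## 1 Introduction

A scoring rule changes the people it scores. When a lender rewards a good repayment record, applicants work on their records, and they do so at rates that depend on their costs and on what they know about the rule. A regulator may therefore ask that the rule draw similar amounts of useful effort from different groups.

Efthymiou, Fedorova and Podimata [8] formalize this request as a constraint $\Delta(\mathbf w)\le\beta$ on a linear rule $\mathbf w$. Their main results bound the principal's *optimality loss* for convex constraints (their Table 1). For a class of nonconvex constraints, they restrict the principal to an inscribed ellipsoid and bound the further loss.

These bounds are upper bounds and, with one exception, need not be close to the loss. Several stay constant even when fairness is free. The accuracy bounds are also proved for the parameter error $\|\mathbf w-\mathbf w^\star\|^2$, whereas the prediction error after agents respond is a nonconvex quartic. We ask:

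> **Q1:** *How precisely can the principal determine the loss that a fairness constraint causes?*
>
> **Q2:** *Is convexity of the fairness measure what separates the easy cases from the hard ones?*

### 1.1 Our Contributions

**Convex discrepancy functions (Section 3).** Our main result answers **Q1**. For any convex discrepancy function, any number of groups and $\|\mathbf w^\star\|\le 1$, one convex program gives a number $V$ with

$$V\ \le\ \text{accuracy loss}\ \le\ V+\frac{(V-\tau^2)_+^2}{4\tau^2}.$$

It also gives a fair rule that meets the upper bound (Theorem 3.1). The parameter $\tau$ is positive whenever the pooled feature covariance is nonsingular.

The result is optimal in two senses. First, every gap between $V$ and the loss, on any instance, becomes an NP-hard gap once irrelevant features are appended (Theorem 3.2). Second, improving the displayed curve anywhere is NP-hard for the $\ell_1$ discrepancy of [8], with two groups that differ only in their costs (Theorem 3.3). We also record sharp closed-form bounds for welfare and parameter error.

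**Nonconvex discrepancy functions (Section 4).** For both nonconvex examples in [8], we obtain the losses in welfare and parameter error exactly. Under the asymmetric constraint, we prove a sharp welfare guarantee that can stay positive as $\beta\to0$, where the ellipsoidal restriction retains nothing. For the whole nonconvex class of [8], we determine the worst-case cost of the restriction.

This section applies known optimization tools. Together with Theorem 3.3, it answers **Q2** in the negative. For accuracy with two groups, the nonconvex asymmetric constraint is tractable and the convex $\ell_1$ constraint is NP-hard.

### 1.2 Related work

The closest work is [8], and we know of no later improvement of its bounds. Its model extends strategic classification [14] with peer learning [3] and causal effects between features [9].

**Fair incentives.** Ahmadi et al. [1] choose targets that produce improvement in several groups at once. Fang, Chen and Ansell [10] study fairness in the effort needed to obtain a loan. Their objectives and constraints differ from those considered here.

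**Error after agents respond.** Shavit, Edelman and Axelrod [22] split the error of a linear rule into a static term and a term caused by the response. Equation (1) below is that decomposition in the present model. Miller, Perdomo and Zrnic [17] give conditions under which a performative risk is convex. Our exactness condition does not require convexity of the error, and our bound continues to hold when the condition fails.

**Quadratic optimization.** Our convex program uses Shor's lifting [23]. Encoding two-prover games as quadratic programs goes back to Feige and Lovász [11] and to Bellare and Rogaway [4]; see Brieden [7] for norm maximization. Lemma A.1 is a robust form of that encoding. Theorem 3.2 is in the spirit of Raghavendra's conversion of relaxation gaps into hardness [18], but needs only P ≠ NP. Section 4 uses the hidden convexity of Ben-Tal and Teboulle [5] and algorithms for a fixed number of quadratics [6, 12, 16].

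## 2 Model

**Notation.** Unmarked norms are Euclidean or spectral, and $\mathcal B(r)$ is the ball of radius $r$ about the origin. We write $\|\mathbf v\|_\Sigma^2=\mathbf v^\top\Sigma\mathbf v$, $\langle A,Z\rangle=\operatorname{tr}(A^\top Z)$ and $x_+=\max(x,0)$. The smallest eigenvalue of a symmetric $d\times d$ matrix is $\lambda_d$.

### 2.1 Model Summary

We use the model of [8], allowing $m\ge2$ groups. Group $g$ has a feature distribution $\mathcal D_g$ on $\mathbb R^d$ with mean $\boldsymbol\mu_g$ and covariance $\Sigma_g$. It also has a cost matrix $A_g\succ0$ and an orthogonal projection $\Pi_g$ describing what it can learn about the rule. Put $\Sigma=\sum_g\Sigma_g$.

An invertible matrix $C$ converts effort into feature changes, and a diagonal matrix $\Pi_D$ weights effort by desirability. The true rule is $\mathbf w^\star$.

### 2.2 Agents

By [8, Proposition 2.1], a rule $\mathbf w$ draws effort $\mathbf x_e^{(g)}(\mathbf w)=A_g^{-1}C^\top\Pi_g\mathbf w$ from group $g$. An agent with features $\mathbf x$ therefore moves to

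$$\mathbf x'=\mathbf x+R_g\mathbf w,\qquad R_g:=CA_g^{-1}C^\top\Pi_g .$$

### 2.3 The Principal's Problem

Given a discrepancy function $\Delta$ and a tolerance $\beta>0$, the feasible region is $\mathcal K=\{\mathbf w\in\mathcal B(1):\Delta(\mathbf w)\le\beta\}$. We assume it is nonempty.

**Definition 2.1 (Optimality loss).** $\mathrm{Loss}_{\mathtt{OBJ}}=\sup_{\mathcal B(1)}\mathtt{OBJ}-\sup_{\mathcal K}\mathtt{OBJ}$.

Social welfare is $\mathtt{SW}(\mathbf w)=\sum_g\mathbb E[\mathbf w^{\star\top}\mathbf x']$. Up to a constant it equals $\tilde{\mathbf w}^\top\mathbf w$, where $\tilde{\mathbf w}=\sum_gR_g^\top\mathbf w^\star$.

Accuracy is $\mathtt{ACC}=-\mathrm{Err}$, where $\mathrm{Err}(\mathbf w)=\sum_g\mathbb E[((\mathbf w-\mathbf w^\star)^\top\mathbf x')^2]$. Separating variance from squared mean gives

$$\mathrm{Err}(\mathbf w)=\|\mathbf w-\mathbf w^\star\|_\Sigma^2+\|\mathbf b(\mathbf w)\|^2,\qquad b_g(\mathbf w):=(\mathbf w-\mathbf w^\star)^\top(\boldsymbol\mu_g+R_g\mathbf w). \tag{1}$$

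Here $b_g$ is the bias of the scores in group $g$.

Lemma A.2 of [8] identifies $\mathtt{ACC}$ with $\mathtt{PAR}(\mathbf w):=-\|\mathbf w-\mathbf w^\star\|^2$. This omits the bias, which is present even for centered features with $\Sigma=I$. Section 5 shows that the omission matters, so we treat the two objectives separately. In computational statements, all parameters are rational and known.

## 3 Convex Fairness Constraints

The two convex examples of [8] compare the weighted efforts of two groups. Let $M=\Pi_D(A_1^{-1}C^\top\Pi_1-A_2^{-1}C^\top\Pi_2)$.

**Example 3.1 ($\ell_1$ discrepancy).** $\Delta(\mathbf w)=\|M\mathbf w\|_1$.

**Example 3.2 ($\ell_2$ discrepancy).** $\Delta(\mathbf w)=\|M\mathbf w\|^2$.

We call $\mathcal K$ *polyhedral* if it equals $\{\mathbf w:F\mathbf w\le\beta\mathbf 1\}$ for some matrix $F$. This is Property 3.1 of [8]. Table 1 compares the results.

| Objective | Constraint | Bound in [8] | This paper |
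|---|---|---|---|
| $\mathtt{ACC}$ | any convex | proved for $\mathtt{PAR}$ only | between $V$ and $V+\frac{(V-\tau^2)_+^2}{4\tau^2}$; optimal unless P = NP |
| $\mathtt{PAR}$ | convex, $\mathbf 0\in\mathcal K$ | $4\max(r,1)$ | at most $(r-tr_1)^2-(r-r_1)^2$; attained |
| $\mathtt{SW}$ | convex, $\mathbf 0\in\mathcal K$ | $\sqrt2\lVert\tilde{\mathbf w}\rVert$ | at most $(1-t)\lVert\tilde{\mathbf w}\rVert$; attained |
| $\mathtt{PAR}$, $\mathtt{SW}$ | ellipsoidal | exact only for $\mathtt{SW}$ with the ellipsoid inside $\mathcal B(1)$ | exact in all cases, by (6) |

*Table 1: Bounds on the optimality loss. The first row assumes $\|\mathbf w^\star\|\le1$. The quantities $r,r_1,t$ are defined in Proposition 3.4.*

**A two-sided bound on accuracy loss.** For $Z\succeq0$ let $\mathbf h(Z)=(\langle R_g,Z\rangle)_{g\in[m]}$. Define

$$J(\mathbf w,Z)=\|\mathbf w-\mathbf w^\star\|_\Sigma^2+\langle\Sigma,Z\rangle+\|\mathbf b(\mathbf w)+\mathbf h(Z)\|^2,$$

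$$V=\min\{J(\mathbf w,Z):\ \mathbf w\in\mathcal K,\ Z\succeq0,\ \|\mathbf w\|^2+\operatorname{tr}Z\le1\}. \tag{2}$$

**Definition 3.1 (Bias threshold).** Let

$$\tau=\inf_{\mathbf v}\ \frac{\mathbf v^\top\Sigma\mathbf v}{2\big(\sum_g(\mathbf v^\top R_g\mathbf v)^2\big)^{1/2}},$$

where $\mathbf v$ ranges over vectors with a nonzero denominator.

The threshold compares the natural spread of the features with the strength of the response. It does not depend on $\Delta$, $\beta$ or $\mathbf w^\star$. With $\eta=(\sum_g\|R_g\|^2)^{1/2}$, we have $\tau\ge\lambda_d(\Sigma)/(2\eta)$.

**Theorem 3.1 (Accuracy loss).** *Let $\mathcal K$ be compact and convex. Then (2) is a convex program in $\mathbf w$ and $X=\mathbf w\mathbf w^\top+Z$. If $(\hat{\mathbf w},\hat Z)$ solves it and $\tau>0$, then $\hat{\mathbf w}$ is $\beta$-fair and*

$$V\ \le\ \min_{\mathcal K}\mathrm{Err}\ \le\ \mathrm{Err}(\hat{\mathbf w})\ \le\ V+\frac{(V-\tau^2)_+^2}{4\tau^2}. \tag{3}$$

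*In particular, if some rule in $\mathcal K$ has error at most $\tau^2$, then $\min_{\mathcal K}\mathrm{Err}=V$ and $\hat{\mathbf w}$ is optimal. Without any assumption on $\tau$, the first two inequalities hold and $\mathrm{Err}(\hat{\mathbf w})\le(\sqrt V+\eta)^2$.*

When $\|\mathbf w^\star\|\le1$, the unconstrained error is zero, so $\mathrm{Loss}_{\mathtt{ACC}}=\min_{\mathcal K}\mathrm{Err}$. Otherwise, apply (3) to both $\mathcal K$ and $\mathcal B(1)$ and subtract.

For both examples, and for explicit polyhedra and ellipsoids, (2) is a bounded, strictly feasible semidefinite program. It can be solved to error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$ [13]. The upper bound in (3) holds at every feasible pair with $J$ in place of $V$, so approximate solutions suffice.

**Can an efficient bound do better?** A *padding* of a population appends $N$ blocks of $d$ irrelevant features. Each block is an independent centered copy of the original features. It has the same matrices $C,A_g,\Pi_g$ and has true weight zero. Padding changes neither the eigenvalue range of $\Sigma$ nor the norms of $R_g$, $\boldsymbol\mu_g$ and $\mathbf w^\star$.

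**Theorem 3.2 (Every gap is hard).** *Fix any instance with $\|\mathbf w^\star\|\le1$ and a compact convex region that contains $\mathbf 0$ in its interior. Let $V$ be the value of (2) and $\mathcal L$ its accuracy loss, and let $0<\varepsilon<(\mathcal L-V)/2$. Given a padding of this population and a polyhedral feasible region, it is NP-hard to distinguish*

$$\mathrm{Loss}_{\mathtt{ACC}}\le V+\varepsilon\qquad\text{from}\qquad \mathrm{Loss}_{\mathtt{ACC}}\ge\mathcal L-\varepsilon .$$

Thus, on any class of populations closed under padding, no polynomial-time bound for convex constraints has a smaller worst-case gap than (2), unless P = NP. The next theorem shows that the explicit curve in (3) is optimal already for Example 3.1.

**Theorem 3.3 (The curve is optimal).** *Fix $v>1$ and $0<\varepsilon<(v-1)^2/4$. It is NP-hard to distinguish*

$$\mathrm{Loss}_{\mathtt{ACC}}\le v\tau^2\qquad\text{from}\qquad \mathrm{Loss}_{\mathtt{ACC}}\ge\Big(v+\frac{(v-1)^2}{4}-\varepsilon\Big)\tau^2 .$$

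*This holds for two groups with the $\ell_1$ discrepancy, $\mathcal D_1=\mathcal D_2=\mathcal N(\mathbf 0,I/2)$, $C=\Pi_1=\Pi_2=\Pi_D=I$, $\|\mathbf w^\star\|\le1$ and a polyhedral region.*

So $\tau^2$ is exactly the level at which computing the loss becomes hard.

**Closed forms.** For the other two objectives, shrinking the unconstrained optimum gives sharp bounds.

**Proposition 3.4.** *Let $\mathcal K$ be compact with $\mathbf 0\in\mathcal K$. Put $r=\|\mathbf w^\star\|$ and $r_1=\min(r,1)$. Let $\mathbf w_u$ be an unconstrained optimum of the objective in question, and let $t$ be the largest number in $[0,1]$ with $t\mathbf w_u\in\mathcal K$. Then*

$$\mathrm{Loss}_{\mathtt{SW}}\le(1-t)\|\tilde{\mathbf w}\|,\qquad \mathrm{Loss}_{\mathtt{PAR}}\le(r-tr_1)^2-(r-r_1)^2 .$$

*Both are equalities when $\mathcal K$ is a ball about the origin.*

When the constraint binds, $t=\beta/\Delta(\mathbf w_u)$ in Example 3.1 and $t=\sqrt{\beta/\Delta(\mathbf w_u)}$ in Example 3.2. The two bounds are at most $\|\tilde{\mathbf w}\|$ and $2rr_1$, and both vanish when $\mathbf w_u$ is fair. The proofs for this section are in Appendix A.1.

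## 4 Nonconvex Fairness Constraints

The motivating nonconvex measure in [8] limits only the advantage of group 1.

**Example 4.1 (Asymmetric discrepancy).** $\Delta(\mathbf w)=\|\Pi_D\mathbf x_e^{(1)}(\mathbf w)\|^2-\|\Pi_D\mathbf x_e^{(2)}(\mathbf w)\|^2$. This equals $\mathbf w^\top B\mathbf w$ for a symmetric, possibly indefinite $B$.

**Definition 4.1.** A discrepancy function is *convex in squares* if, in some orthonormal basis, $\Delta(\mathbf w)=\Phi(w_1^2,\dots,w_d^2)$ with $\Phi$ convex and continuous on $\mathbb R_{\ge0}^d$.

Every quadratic form qualifies. So does the other nonconvex example of [8], $\|\mathbf w\|^2-0.3(\sqrt{|w_1|}+\sqrt{|w_2|})$.

Up to constants, $\mathtt{SW}$ and $\mathtt{PAR}$ have the form $2\mathbf c^\top\mathbf w-\kappa\|\mathbf w\|^2$. The parameters $(\mathbf c,\kappa)$ are $(\tilde{\mathbf w}/2,0)$ and $(\mathbf w^\star,1)$ respectively. The substitution of [5] then replaces the restriction by an exact reformulation.

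**Proposition 4.1 (Exact loss).** *If $\Delta$ is convex in squares, the maximum of $2\mathbf c^\top\mathbf w-\kappa\|\mathbf w\|^2$ over $\mathcal K$ equals the value of the concave maximization*

$$\max\Big\{\sum_i\big(2|c_i|\sqrt{y_i}-\kappa y_i\big):\ \mathbf y\ge\mathbf 0,\ \sum_iy_i\le1,\ \Phi(\mathbf y)\le\beta\Big\}. \tag{4}$$

*From a maximizer $\mathbf y$, an optimal rule is*

$$w_i=\operatorname{sign}(c_i)\sqrt{y_i},\qquad\operatorname{sign}(0):=1. \tag{5}$$

*If $\Delta(\mathbf w)=\mathbf w^\top B\mathbf w$, the value is*

$$\inf\Big\{\nu+\lambda\beta+\mathbf c^\top\big((\kappa+\nu)I+\lambda B\big)^{-1}\mathbf c:\ \nu,\lambda\ge0,\ (\kappa+\nu)I+\lambda B\succ0\Big\}. \tag{6}$$

**Corollary 4.2 (Welfare under strict fairness).** *In Example 4.1, suppose that $\tilde{\mathbf w}\ne\mathbf 0$ and $a:=\Delta(\tilde{\mathbf w}/\|\tilde{\mathbf w}\|)>\beta$. Let $\rho=(-\lambda_d(B))_+$. Then*

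$$\mathrm{Loss}_{\mathtt{SW}}\le\Big(1-\sqrt{\frac{\beta+\rho}{a+\rho}}\Big)\|\tilde{\mathbf w}\|,$$

*and equality occurs for every $a>\beta$ and $\rho\ge0$.*

If any rule draws more weighted effort from group 2 than from group 1, then $\rho>0$. The principal then keeps at least a fraction $\sqrt{\rho/(a+\rho)}$ of the welfare gain at every tolerance. The ellipsoidal restriction keeps only $O(\sqrt\beta)$.

Accuracy is tractable here as well.

**Proposition 4.3.** *For two groups and $\Delta(\mathbf w)=\mathbf w^\top B\mathbf w$, one can compute $\mathrm{Loss}_{\mathtt{ACC}}$ to error $\varepsilon$, together with a fair $\varepsilon$-optimal rule, in time polynomial in the input size and $\log(1/\varepsilon)$.*

**The worst case for the restriction.** The class $\mathcal F$ of [8] consists of constraints $\mathbf w^\top Q\mathbf w-f(\mathbf w)\le\beta$ with $Q\succ0$ and $\beta\le\lambda_d(Q)$. The function $f$ is nonnegative, vanishes at $\mathbf 0$, and is $L$-Lipschitz on the fair set. The restriction is $\mathcal E(\beta)=\{\mathbf w:\mathbf w^\top Q\mathbf w\le\beta\}$.

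When the fair set lies in $\mathcal B(D)$, Proposition A.13 of [8] bounds the cost of restricting by way of the larger ellipsoid $\mathcal E(\beta+LD)$. The best bound in these parameters is as follows.

**Proposition 4.4.** *Fix $Q,\beta,L$ and $D\ge\sqrt{\beta/\lambda_d(Q)}$, and let*

$$\mathcal K^+=\{\mathbf w:\ \|\mathbf w\|\le\min(1,D),\ \mathbf w^\top Q\mathbf w-L\|\mathbf w\|\le\beta\}.$$

*For each of the three objectives, the largest cost of restricting, over members of $\mathcal F$ with these parameters, equals $\max_{\mathcal K^+}\mathtt{OBJ}-\max_{\mathcal E(\beta)}\mathtt{OBJ}$. For $\mathtt{SW}$ and $\mathtt{PAR}$, both terms are given by programs of the form (4).*

The proofs for this section are in Appendix A.2.

## 5 Numerical Example

Take $d=1$, $w^\star=1$, $\mathcal D_g=\mathcal N(0,1/2)$, $C=\Pi_g=\Pi_D=1$, $A_1=1/2$ and $A_2=1$. The $\ell_1$ discrepancy is $|w|$, and

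$$\mathrm{Err}(w)=(1-w)^2(1+5w^2),\qquad \tau^2=1/20 .$$

The derivative $(1-w)(-2+10w-20w^2)$ is negative for $w<1$. Hence the accuracy loss at $\beta<1$ is $(1-\beta)^2(1+5\beta^2)$.

**The earlier bound.** The Hoffman constant of an interval is 1, so the polyhedral entry in Table 1 of [8] equals $(1-\beta)^2$. The accuracy loss exceeds it for every $\beta\in(0,1)$.

**Below the threshold.** At $\beta=0.95$ the loss is less than $0.014<\tau^2$, so (2) is exact. The error is not convex on this region, since $\mathrm{Err}''(1/2)=-3$.

**Above the threshold.** At $\beta=1/2$ the loss is $9/16$. Writing $s=w^2-w+Z$ gives $J=1-w+s+5s^2\ge9/20$, with equality at $(w,Z)=(1/2,3/20)$. So $V=9/20$. By Theorem 3.2, distinguishing loss at most $9/20+\varepsilon$ from loss at least $9/16-\varepsilon$ under polyhedral constraints is NP-hard, even with isotropic Gaussian features and cost matrices $I/2$ and $I$.

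## 6 Discussion

**Using the bounds.** Before deployment, a principal can solve (2) and obtain a fair rule with a certificate $[V,\mathrm{Err}(\hat{\mathbf w})]$ for the best achievable error. The lower end shows a stakeholder how much accuracy every fair rule must give up.

The reductions also explain where the difficulty comes from. A strict constraint can force scores to be biased. Once the bias exceeds $\tau$, it can pay to offset it by rewarding effort on irrelevant features, and finding the best fair way to do so is hard.

**Future directions.** Theorem 3.2 keeps the population's parameters bounded but uses general polyhedra. Theorem 3.3 uses the $\ell_1$ discrepancy but needs very responsive agents. We have not determined the optimal curve for $\ell_1$ with bounded responses. For a general member of $\mathcal F$, Proposition 4.4 measures the cost of restricting without giving an algorithm that avoids it. Finally, all our results assume known parameters.

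## A Supplemental Material

### A.1 Supplemental material for Section 3

#### A.1.1 The two-sided bound

*Proof of Theorem 3.1.* With $X=\mathbf w\mathbf w^\top+Z$,

$$\|\mathbf w-\mathbf w^\star\|_\Sigma^2+\langle\Sigma,Z\rangle=\langle\Sigma,X\rangle-2\mathbf w^{\star\top}\Sigma\mathbf w+\|\mathbf w^\star\|_\Sigma^2,$$

$$b_g(\mathbf w)+h_g(Z)=(\mathbf w-\mathbf w^\star)^\top\boldsymbol\mu_g-\mathbf w^{\star\top}R_g\mathbf w+\langle R_g,X\rangle .$$

Both expressions are affine in $(\mathbf w,X)$, so $J$ is convex. The constraints become $\mathbf w\in\mathcal K$, $X\succeq\mathbf w\mathbf w^\top$ and $\operatorname{tr}X\le1$, which define a compact convex set. Since $J(\mathbf w,0)=\mathrm{Err}(\mathbf w)$, we have $V\le\min_{\mathcal K}\mathrm{Err}$.

Let $(\mathbf w,Z)$ be any feasible pair. Put $s=\|\mathbf b(\mathbf w)\|$ and $h=\|\mathbf h(Z)\|$, and write $Z=\sum_j\mathbf v_j\mathbf v_j^\top$. The definition of $\tau$ and the triangle inequality give

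$$\langle\Sigma,Z\rangle\ge2\tau\sum_j\|\mathbf h(\mathbf v_j\mathbf v_j^\top)\|\ge2\tau h .$$

Therefore

$$J\ \ge\ \|\mathbf w-\mathbf w^\star\|_\Sigma^2+2\tau h+(s-h)^2\ =\ \mathrm{Err}(\mathbf w)+h^2-2(s-\tau)h\ \ge\ \mathrm{Err}(\mathbf w)-(s-\tau)_+^2 .$$

If $s\le\tau$, this says $\mathrm{Err}(\mathbf w)\le J$. If $s>\tau$, then $\mathrm{Err}(\mathbf w)\ge s^2$ gives

$$J\ge s^2-(s-\tau)^2=\tau^2+2\tau(s-\tau),$$

so $s-\tau\le(J-\tau^2)/(2\tau)$. In both cases $\mathrm{Err}(\mathbf w)\le J+(J-\tau^2)_+^2/(4\tau^2)$, which proves (3). If some rule in $\mathcal K$ has error at most $\tau^2$, then $V\le\tau^2$ and all terms in (3) coincide.

Finally, $h\le\eta\operatorname{tr}Z\le\eta$. The vector $(\|\mathbf w-\mathbf w^\star\|_\Sigma,\mathbf b(\mathbf w))$ has norm $\sqrt{\mathrm{Err}(\mathbf w)}$. Adding $(0,\mathbf h(Z))$ to it gives a vector of norm at most $\sqrt J$. Hence $\sqrt{\mathrm{Err}(\mathbf w)}\le\sqrt J+\eta$. ∎

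#### A.1.2 Label Cover

A Label Cover instance is a bipartite graph on $U\cup U'$ with no isolated vertices, in which all vertices of $U$ have the same degree. Each edge $uv$ carries a map $\pi_{uv}:[n_1]\to[n_2]$. A labeling satisfies the edge if $\pi_{uv}$ sends the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that one labeling satisfies.

We use the following consequence of the PCP theorem and parallel repetition [2, 19].

> For every $\delta>0$ there are constants $n_1,n_2$ for which it is NP-hard to distinguish value 1 (YES) from value at most $\delta^2$ (NO).

By taking disjoint copies, we may assume that $k=|U|$ is a perfect square.

Let $t\in\mathbb R$ and $\mathbf p=(\mathbf p_u)_{u\in U}$ with $\mathbf p_u\in\mathbb R^{n_1}$. Write $\pi_{uv}\mathbf p_u$ for the vector whose $j$-th entry is $\sum_{i:\pi_{uv}(i)=j}p_u(i)$. For each $v\in U'$, fix one neighbor $u_v$ and put $\mathbf q_v=\pi_{u_vv}\mathbf p_{u_v}$. Define the *defect*

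$$\operatorname{def}(t,\mathbf p)=\sum_u\big(|t-\mathbf 1^\top\mathbf p_u|+2\|(-\mathbf p_u)_+\|_1\big)+\sum_{uv}\|\pi_{uv}\mathbf p_u-\mathbf q_v\|_1 .$$

**Lemma A.1.** *Let $\delta\le1/2$. In the YES case, some $\mathbf p$ has $\operatorname{def}(1,\mathbf p)=0$ and $\|\mathbf p\|^2=k$. In the NO case, $t\le3/2$ and $\operatorname{def}(t,\mathbf p)\le\delta$ imply $\|\mathbf p\|^2\le12\delta k$.*

*Proof.* In the YES case, let $\mathbf p_u$ be the indicator of the label of $u$ in a labeling that satisfies every edge.

In the NO case,

$$\|\mathbf p_u\|_1=\mathbf 1^\top\mathbf p_u+2\|(-\mathbf p_u)_+\|_1\le t+\delta\le2,$$

so also $\|\mathbf q_v\|_1\le2$. The negative entries of each $\mathbf p_u$ have total magnitude at most $\delta/2$.

Call $u$ *heavy* if $p_u(i)\ge4\delta$ for some $i$, and give it such a label $i$. Every neighbor $v$ then has

$$q_v(\pi_{uv}(i))\ge4\delta-\delta/2-\delta\ge2\delta .$$

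The list $\{j:q_v(j)\ge2\delta\}$ has at most $1/\delta$ members. Label each $v$ uniformly at random from its list when the list is nonempty, and label all remaining vertices arbitrarily. Each edge at a heavy vertex is satisfied with probability at least $\delta$. Since the value is at most $\delta^2$, at most $\delta k$ vertices are heavy.

A heavy vertex has $\|\mathbf p_u\|^2\le4$. Any other vertex has $\|\mathbf p_u\|^2\le\|\mathbf p_u\|_\infty\|\mathbf p_u\|_1\le8\delta$. Summing gives the claim. ∎

#### A.1.3 Every gap is hard

*Proof of Theorem 3.2.* By (1), a rule $(\mathbf w,\mathbf z_1,\dots,\mathbf z_N)$ for a padded population has error $J(\mathbf w,\sum_i\mathbf z_i\mathbf z_i^\top)$. On the unit ball, this error is Lipschitz with a constant independent of $N$, because its matrices are block diagonal with fixed blocks.

Shrink an optimal solution of (2) slightly and perturb it. This gives a rational $\bar{\mathbf w}\in\mathcal K\setminus\{\mathbf 0\}$ and rational vectors $\mathbf v_1,\dots,\mathbf v_d$, not all zero, such that $\bar Z=\sum_j\mathbf v_j\mathbf v_j^\top$ satisfies

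$$J(\bar{\mathbf w},\bar Z)\le V+\varepsilon,\qquad \|\bar{\mathbf w}\|^2+\operatorname{tr}\bar Z<1 .$$

These vectors are constants of the reduction.

**Construction.** Given a Label Cover instance, pad with $N=kn_1d$ blocks, one for each coordinate $i$ of $\mathbf p$ and each $j\in[d]$. Define

$$\Gamma(t,\mathbf p)=\big(t\bar{\mathbf w},\,(p_i\mathbf v_j/\sqrt k)_{i,j}\big),\qquad \mathcal P=\{\Gamma(t,\mathbf p):0\le t\le1,\ \operatorname{def}(t,\mathbf p)=0\}.$$

The map $\Gamma$ is linear, rational and injective. Zero defect means $\mathbf p\ge\mathbf 0$ together with linear equations. So we can write $\mathcal P=\{\mathbf w':F\mathbf w'\le\mathbf f\}$ in polynomial time, and $\mathbf f\ge\mathbf 0$ because $\mathbf 0\in\mathcal P$.

At a point of $\mathcal P$, put $\theta=\|\mathbf p\|^2/k\le1$. The error there is $J(t\bar{\mathbf w},\theta\bar Z)$, and the squared norm is at most $\|\bar{\mathbf w}\|^2+\operatorname{tr}\bar Z<1$.

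**The two cases.** In the YES case, Lemma A.1 gives a point with $t=\theta=1$, whose error is at most $V+\varepsilon$.

In the NO case, $\theta\le12\delta$ throughout $\mathcal P$. Since $t\bar{\mathbf w}\in\mathcal K$,

$$J(t\bar{\mathbf w},\theta\bar Z)\ge\mathrm{Err}(t\bar{\mathbf w})-O(\delta)\ge\mathcal L-\varepsilon/2$$

for a small enough constant $\delta$.

**A positive tolerance.** Replace $\mathcal P$ by $\mathcal P_\beta=\{\mathbf w':F\mathbf w'\le\mathbf f+\beta\mathbf 1\}\supseteq\mathcal P$. By Hoffman's bound [15], every point of $\mathcal P_\beta$ is within distance $H\beta$ of $\mathcal P$, where $H$ is at most exponential in a polynomial of the input size [21, §10.4].

A tolerance $\beta$ with polynomially many bits therefore keeps $\mathcal P_\beta$ inside the unit ball and lowers the minimum error by at most $\varepsilon/2$. Multiplying row $i$ by $\beta/(f_i+\beta)$ puts $\mathcal P_\beta$ in the form $F'\mathbf w'\le\beta\mathbf 1$. It is the feasible region of $\Delta(\mathbf w')=\max_i(F'\mathbf w')_i$. The padded true rule lies in the unit ball, so the minimum error over $\mathcal P_\beta$ is the accuracy loss. ∎

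#### A.1.4 The curve is optimal for the $\ell_1$ discrepancy

*Proof of Theorem 3.3.* Note that $v+(v-1)^2/4=((v+1)/2)^2$. Choose a rational $c>0$ such that $\gamma=1+c^2$ satisfies

$$2\gamma-1<v,\qquad \gamma^2>\big((v+1)/2\big)^2-\varepsilon. \tag{7}$$

Let $\delta\le1/2$ be a small constant, depending only on $v$, $\varepsilon$ and $c$. Take a Label Cover instance and put $T=\lceil4k\gamma^2/\delta\rceil$. We first build an instance without the unit-ball constraint and rescale it at the end.

**The fairness constraint.** Use coordinates $\mathbf y=(Tt,\ c\,\mathbf p/\sqrt k)$. Let $G$ be the rational matrix for which $G\mathbf y$ lists:

- the entries of $\mathbf p$;
- the numbers $2(t-\mathbf 1^\top\mathbf p_u)$ for $u\in U$;
- the entries of $\pi_{uv}\mathbf p_u-\mathbf q_v$ for every edge $uv$.

The matrix $G$ is injective. From $\|\mathbf p_u\|_1=\mathbf 1^\top\mathbf p_u+2\|(-\mathbf p_u)_+\|_1$ we get

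$$\|G\mathbf y\|_1\ge kt+\operatorname{def}(t,\mathbf p), \tag{8}$$

with equality when the defect is zero.

Let $\ell$ be the number of rows of $G$. Rules have the form $\mathbf w=(\mathbf y,\mathbf z)$ with $\mathbf z\in\mathbb R^\ell$. Define

$$S=\begin{pmatrix}0&G^\top\\ G&\frac1{\ell T^3}I\end{pmatrix},\qquad E=\begin{pmatrix}I&0\\0&\frac1TI\end{pmatrix}.$$

The symmetric matrix $S$ is invertible, since the Schur complement of its lower block is $-\ell T^3G^\top G\prec0$. Choose a rational $\zeta>0$ with $\zeta\|S\|\le1/(2T)$, and set

$$A_1^{-1}=\tfrac12(E+\zeta S),\qquad A_2^{-1}=\tfrac12(E-\zeta S),\qquad \mathbf w^\star=(T+\gamma/T,0,\dots,0),\qquad\beta=\zeta k .$$

Both cost matrices are positive definite. With the remaining parameters as in the theorem, $R_g=A_g^{-1}$, $\boldsymbol\mu_g=\mathbf 0$ and $\Sigma=I$. A rule is fair exactly when $\|S\mathbf w\|_1\le k$.

Write $\mathbf e=\mathbf w-\mathbf w^\star$. Equation (1) and Definition 3.1 give

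$$2\,\mathrm{Err}(\mathbf w)=2\|\mathbf e\|^2+(\mathbf e^\top E\mathbf w)^2+\zeta^2(\mathbf e^\top S\mathbf w)^2, \tag{9}$$

$$\tau^{-2}=2\max_{\|\mathbf u\|=1}\big[(\mathbf u^\top E\mathbf u)^2+\zeta^2(\mathbf u^\top S\mathbf u)^2\big]\in\big[2,\ 2(1+T^{-2})\big]. \tag{10}$$

Expanding the middle term of (9),

$$-\mathbf e^\top E\mathbf w=\gamma t+T^2t(1-t)-c^2\|\mathbf p\|^2/k-\|\mathbf z\|^2/T. \tag{11}$$

**YES case.** Take $t=1$, $\mathbf z=\mathbf 0$ and $\mathbf p$ from Lemma A.1. Then $\|S\mathbf w\|_1=\|G\mathbf y\|_1=k$, so the rule is fair. Moreover,

$$\mathbf e^\top S\mathbf w=0,\qquad \|\mathbf e\|^2=c^2+\gamma^2/T^2,\qquad -\mathbf e^\top E\mathbf w=\gamma-c^2=1 .$$

By (9) and (10),

$$\mathrm{Err}(\mathbf w)/\tau^2\le(1+T^{-2})(2\gamma-1+2\gamma^2/T^2).$$

By (7), this is at most $v$ when $\delta$ is small.

**NO case.** Let $\mathbf w$ be fair. If $2\,\mathrm{Err}(\mathbf w)>\gamma^2$, then (7) and (10) already give the required lower bound. Otherwise $\|\mathbf e\|\le\gamma$, which implies

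$$\|\mathbf z\|\le\gamma,\qquad t\ge1-\gamma/T\ge0 .$$

Fairness and (8) give

$$kt+\operatorname{def}(t,\mathbf p)\ \le\ \|G\mathbf y\|_1\ \le\ k+\frac{\|\mathbf z\|_1}{\ell T^3}\ \le\ k+\frac{\gamma}{T^3}.$$

Hence $t\le1+\gamma/T^3\le3/2$ and $\operatorname{def}(t,\mathbf p)\le k\gamma/T+\gamma/T^3\le\delta$. Lemma A.1 yields $\|\mathbf p\|^2\le12\delta k$. Substituting into (11),

$$-\mathbf e^\top E\mathbf w\ \ge\ \gamma-\frac{\gamma^2}T-\frac{3\gamma}{2T}-12c^2\delta-\frac{\gamma^2}T\ \ge\ \gamma-(12c^2+1)\delta .$$

For small $\delta$, equations (9), (10) and (7) now give

$$\mathrm{Err}(\mathbf w)/\tau^2\ge\big(\gamma-(12c^2+1)\delta\big)^2\ge\big((v+1)/2\big)^2-\varepsilon .$$

**Rescaling.** Choose an integer $\Lambda\ge\max(\|\mathbf w^\star\|,k\|S^{-1}\|)$ of polynomial bit length. Replace $\mathbf w^\star$ by $\mathbf w^\star/\Lambda$ and each $A_g^{-1}$ by $\Lambda A_g^{-1}$, keeping $\beta$.

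In the new instance, $\mathbf w/\Lambda$ has the discrepancy that $\mathbf w$ had before, and its error is $\mathrm{Err}(\mathbf w)/\Lambda^2$. The threshold becomes $\tau/\Lambda$, so all ratios $\mathrm{Err}/\tau^2$ are unchanged. The true rule and all fair rules now lie in $\mathcal B(1)$. Thus the region is polyhedral, and the minimum error over it is the accuracy loss. ∎

#### A.1.5 Closed forms

*Proof of Proposition 3.4.* Evaluate each objective at the feasible rule $t\mathbf w_u$. For welfare, $\tilde{\mathbf w}^\top\mathbf w_u=\|\tilde{\mathbf w}\|$. For parameter error, $\mathbf w_u$ has length $r_1$ and points along $\mathbf w^\star$. So $\mathbf w_u$ and $t\mathbf w_u$ are at distances $r-r_1$ and $r-tr_1$ from $\mathbf w^\star$. This gives both bounds. If $\mathcal K$ is a ball about the origin, then $t\mathbf w_u$ is a constrained optimum. ∎

### A.2 Supplemental material for Section 4

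*Proof of Proposition 4.1.* Feasibility and $\|\mathbf w\|^2$ depend only on the numbers $y_i=w_i^2$. For fixed $\mathbf y$, the signs in (5) maximize $\mathbf c^\top\mathbf w$. This proves (4) and (5).

For a quadratic form, work in an eigenbasis of $B$, so that $\Phi(\mathbf y)=\sum_i\lambda_i(B)y_i$. Since $\beta>0$, a small positive $\mathbf y$ is strictly feasible, and strong duality holds [20, §28]. With $\alpha_i=\kappa+\nu+\lambda\,\lambda_i(B)$, the dual function is

$$\nu+\lambda\beta+\sum_i\sup_{y\ge0}\big(2|c_i|\sqrt y-\alpha_iy\big).$$

The $i$-th supremum is $c_i^2/\alpha_i$ if $\alpha_i>0$. It is zero if $\alpha_i=c_i=0$, and it is infinite otherwise. Every finite dual value is a limit of values with all $\alpha_i>0$, obtained by increasing $\nu$ slightly. This gives (6). ∎

*Proof of Corollary 4.2.* Work in an eigenbasis of $B$. Put $\mathbf u=\tilde{\mathbf w}/\|\tilde{\mathbf w}\|$ and $\theta=(\beta+\rho)/(a+\rho)$. Let $\mathbf y^0$ be the $d$-th coordinate vector if $\rho>0$, and $\mathbf 0$ otherwise.

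The vector $y_i=\theta u_i^2+(1-\theta)y_i^0$ has $\sum_iy_i\le1$ and $\Phi(\mathbf y)=\theta a-(1-\theta)\rho=\beta$. Its value in (4) is $\sum_i|\tilde w_i|\sqrt{y_i}\ge\sqrt\theta\,\|\tilde{\mathbf w}\|$, which proves the bound.

For equality, take $d=2$, $C=\Pi_g=\Pi_D=I$, $\mathbf w^\star=(1,0)$ and

$$A_1^{-2}=\operatorname{diag}(1+a,1),\qquad A_2^{-2}=\operatorname{diag}(1,1+\rho).$$

Then $B=\operatorname{diag}(a,-\rho)$, and $\tilde{\mathbf w}$ points along the first axis. Every feasible rule has $aw_1^2-\rho(1-w_1^2)\le\beta$, that is, $w_1^2\le\theta$. ∎

*Proof of Proposition 4.3.* We use the following case of [16, Theorem 1.16], which builds on [12].

> Let $\mathbf q:\mathbb R^n\to\mathbb R^k$ be a quadratic map and let $P,P'$ be polynomials on $\mathbb R^k$, all with rational coefficients. Suppose that $k$ and the degrees are fixed, and that $\{P\circ\mathbf q=0\}$ is nonempty and bounded. Then the minimum of $P'\circ\mathbf q$ on this set, and a minimizer, can be approximated to error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

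Apply it in the variables $(\mathbf w,s_1,s_2)$ with

$$\mathbf q=\big(\|\mathbf w-\mathbf w^\star\|_\Sigma^2,\ b_1(\mathbf w),\ b_2(\mathbf w),\ \|\mathbf w\|^2+s_1^2-1,\ \mathbf w^\top B\mathbf w+s_2^2-\beta\big),$$

$P=q_4^2+q_5^2$ and $P'=q_1+q_2^2+q_3^2$. The zero set is bounded and projects onto $\mathcal K$, and $P'\circ\mathbf q=\mathrm{Err}$. Taking $B=0$ gives the unconstrained optimum, and hence the loss.

Both constraints are homogeneous quadratics with positive right-hand sides. If the approximate minimizer violates them by at most $\varepsilon'$, dividing it by $1+\varepsilon'/\min(1,\beta)$ makes it feasible. A precision $\varepsilon'$ with polynomially many bits keeps the total change in error below $\varepsilon$. ∎

*Proof of Proposition 4.4.* The origin is fair and $f(\mathbf 0)=0$, so $f(\mathbf w)\le L\|\mathbf w\|$ on the fair set. Hence every feasible region with these parameters is contained in $\mathcal K^+$.

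Conversely, let $f(\mathbf w)=L\|\mathbf w\|$ on $\mathcal B(D)$ and $f=0$ elsewhere. Since $\mathcal E(\beta)\subseteq\mathcal B(D)$, no rule outside $\mathcal B(D)$ is fair. So $f$ is $L$-Lipschitz on the fair set, the constraint belongs to $\mathcal F$, and its feasible region is $\mathcal K^+$.

Finally, in an eigenbasis of $Q$, the set $\mathcal K^+$ is the feasible region for the convex function

$$\Phi(\mathbf y)=\max\Big\{\sum_i\lambda_i(Q)y_i-L\Big(\sum_iy_i\Big)^{1/2},\ \frac{\beta}{D^2}\sum_iy_i\Big\}.$$

Proposition 4.1 therefore applies to both $\mathcal K^+$ and $\mathcal E(\beta)$. ∎
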